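# A Randomized 0.736-Approximation Polynomial-Time Algorithm for the Largest Subset under a k-Means Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given points in Euclidean space, we seek the largest subset that can be split into $J$ clusters whose total quadratic variation is at most a fraction $\alpha$ of that of the input. Both $J$ and the dimension are part of the input. We give a randomized polynomial-time algorithm with ratio $0.736$ that exceeds neither the budget nor the number of clusters. The standard maximum-coverage approach gives $1-1/e\approx0.632$. We also show that there is no PTAS unless P = NP, and we determine the best ratio asymptotically as $\alpha\to1$, unless NP ⊆ BPP. Under the dense Johnson Coverage Hypothesis, every ratio above $1-1/(2e)\approx0.816$ is NP-hard.

**Outline**

- Introduction
- 1\. Problem formulation, related problems, known and new results
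- 2\. Problem complexity
- 3\. Approximation algorithm
- Conclusion, open problems

## Introduction

**The subject** of this paper is data cleaning for minimum sum-of-squares clustering (MSSC, or k-means). The task is to keep as many points as possible while the clustering cost stays within a budget. Ageev, Kel'manov, Pyatkin, Khamidullin and Shenmaier [1] posed it for one cluster.

**The goal** is to find out how well this can be done when the number of clusters and the dimension are both unbounded.

**The motivation** is that real data seldom form a single cluster, while methods that enumerate centers are exponential in the number of clusters. With many clusters the problem resembles maximum coverage, for which $1-1/e$ is the limit [9].

We show that Euclidean geometry overcomes this limit. The reason is the fact behind the ratio $1/2$ in [1]: moving a center to a suitable member of its cluster at most doubles the cost. In a fractional solution, a point belongs to many clusters, so one such center can serve all of them.

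## 1. Problem formulation, related problems, known and new results

For a finite set $\mathcal C\subset\mathbb R^q$ with centroid $\overline y(\mathcal C)$, put
$$f(c,\mathcal C)=\sum_{y\in\mathcal C}\|y-c\|^2,\qquad F(\mathcal C)=f(\overline y(\mathcal C),\mathcal C),\qquad F(\emptyset)=0 .$$
We use the standard identities
$$f(c,\mathcal C)=F(\mathcal C)+|\mathcal C|\,\|c-\overline y(\mathcal C)\|^2,\qquad \sum_{y,y'\in\mathcal C}\|y-y'\|^2=2|\mathcal C|F(\mathcal C).\tag{1}$$

**Problem 1 (largest subset under a k-means budget).**
*Given* a set $\mathcal Y$ of $N$ points of $\mathbb Q^q$, a positive integer $J$ and a rational $\alpha\in(0,1)$.
*Find* disjoint, possibly empty, subsets $\mathcal C_1,\dots,\mathcal C_J\subseteq\mathcal Y$ of maximum total cardinality such that
$$\sum_{i=1}^J F(\mathcal C_i)\le A:=\alpha F(\mathcal Y).$$

The optimum is denoted by $M^*$. The discarded points are interpreted as outliers. The closest problem exchanges the objective and the constraint.

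**Problem 2 (MSSC with outliers).**
*Given* $\mathcal Y$, $J$ and an integer $M$.
*Find* $J$ disjoint subsets of total cardinality $M$ that minimize $\sum_iF(\mathcal C_i)$.

### Known results

1. For $J=1$, Problem 1 is strongly NP-hard and has a $1/2$-approximation algorithm [1] and a PTAS [2]. For $J=1$, input points as centers give a 2-approximation for Problem 2 [3].
2. Variants that bound each cluster separately and maximize the size of the smallest one are NP-hard [4, 5].
3. For arbitrary $J$, Problem 2 has a $(53.002+\varepsilon)$-approximation [6], recently improved to $9+\varepsilon$ [7]. For $M=N$, the ratio $11/3+\varepsilon$ is known [8]. Discarding the farthest points turns a ratio $c$ for Problem 2 into only about $1/c$ for Problem 1.
4. Independent rounding of the linear relaxation, as for maximum coverage, gives $1-1/e-\varepsilon$ for Problem 1 (see the proof of Theorem 3). We know of no better published guarantee for arbitrary $J$ and $q$.

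### New results

1. **Main result (Theorem 2).** For every fixed $\varepsilon>0$, Problem 1 has a randomized polynomial-time algorithm with ratio $\rho-\varepsilon$, where
$$\rho=1-\frac1e+\frac{\ln2-1/4}{2e^{3/4}}=0.7367\ldots$$
2. The ratio $1-(1-\alpha)/e-\varepsilon$ is also attainable in randomized polynomial time (Theorem 3). The coefficient $1/e$ is asymptotically optimal as $\alpha\to1$, unless NP ⊆ BPP (Theorem 1a).
3. Under the dense Johnson Coverage Hypothesis, every ratio above $1-1/(2e)$ is NP-hard (Theorem 1b).

Several tools are borrowed. Grouping fractional centers around clients is due to Chudak and Shmoys [13], and random orders serve a similar purpose in [14]. The candidate centers come from [15], the preselection of large contributions from [16], and the embedding in Section 2 from [10]. The new ingredients are the use of a group's first point as a spare center and the cancellation argument of Lemmas 2 and 3.

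## 2. Problem complexity

Let $E$ be a family of $N$ distinct $r$-element sets, $r\ge2$. We consider two notions of a *core*:

- **(a)** cores are single elements, and $\beta=r$;
- **(b)** cores are $(r-1)$-element sets, and $\beta=2$.

In both cases each member of $E$ contains exactly $r$ cores. A core *covers* the members that contain it.

**Problem Cover$(\xi,r)$.**
*Input:* $E$ and $J$.
*Question:* do some $J$ cores cover $E$ (YES), or do any $J$ cores cover at most $(1-1/e+\xi)N$ members (NO)?

In case (a), for every $\xi>0$ this problem is NP-hard for some constant $r$ (Feige [9]; see [10, Section 3.1]). The *dense Johnson Coverage Hypothesis* (JCH\* in [10]) asserts the same in case (b), for instances with $N=\omega(J)$.

Identify the members of $E$ with their indicator vectors, and let $\mathcal Y=E$. Let $h$ be an upper bound on the number of members containing two given distinct cores.

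**Statement 1.** *Let $\mathcal C\subseteq E$ be non-empty, and let $\Delta$ be the largest number of its members covered by one core. Then, for every $\xi>0$,*
$$F(\mathcal C)\ge(\beta-\xi)|\mathcal C|-\Delta-hr^4/\xi^2 .$$

**Proof.** Two members with $\kappa$ common cores are at squared distance at least $2(\beta-\kappa)$. Let $d_Q$ be the number of members of $\mathcal C$ covered by the core $Q$. By (1),
$$F(\mathcal C)\ge\beta|\mathcal C|-\frac1{|\mathcal C|}\sum_Qd_Q^2 .$$

Call $Q$ heavy if $d_Q>\xi|\mathcal C|/r$. Since $\sum_Q d_Q=r|\mathcal C|$, the other cores contribute at most $\xi|\mathcal C|^2$ to $\sum d_Q^2$, and the number of heavy cores is $g\le r^2/\xi$.

A member containing $i$ heavy cores is counted $i\le1+\binom i2$ times in the sum of their degrees. This sum is therefore at most $|\mathcal C|+hg^2$. So the heavy cores contribute at most $\Delta(|\mathcal C|+hg^2)\le|\mathcal C|(\Delta+hg^2)$ to $\sum d_Q^2$. ∎

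**Theorem 1.** *Let $\varepsilon>0$.*

*(a) For every sufficiently large integer $r$, it is NP-hard to approximate Problem 1 with ratio $1-(1/e-\varepsilon)/r$, even when $\alpha\ge1-1/r$. In particular, there is no PTAS unless P = NP.*

*(b) Under the dense Johnson Coverage Hypothesis, the ratio $1-1/(2e)+\varepsilon$ is NP-hard.*

**Proof.** Take $\xi<\varepsilon/3$. We first arrange that
$$Jh\le\xi^3N/r^4.\tag{2}$$
In case (b) we have $h=1$, so (2) holds for all large instances.

In case (a), we can increase $r$ at will by adding private elements to each set. Next, replace every element by $t$ copies, every set by its $t^r$ transversals, and $J$ by $tJ$. YES instances remain YES.

If a fraction $p_v$ of the copies of each element $v$ is chosen, the covered fraction is the average of $1-\prod_{v\in T}(1-p_v)$ over the original sets $T$. Pipage rounding [11] makes $p$ integral without decreasing this average or exceeding the original bound $J$. Hence NO instances remain NO. The new value of $Jh/N$ is at most the old $J$ divided by $t$, so a polynomially large $t$ gives (2).

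Put $A=(\beta-1)N$. In a YES instance, each point is at squared distance $\beta-1$ from the indicator vector of a core that covers it. Thus $M^*=N$.

In a NO instance, sum Statement 1 over the clusters of an optimal solution. The clusters are disjoint, so their values $\Delta$ total at most $(1-1/e+\xi)N$. Using (2),
$$(\beta-1)N\ge(\beta-\xi)M^*-(1-1/e+2\xi)N .$$
Since $M^*\le N$, this gives $M^*\le\bigl(1-(1/e-3\xi)/\beta\bigr)N$.

If $F(\mathcal Y)\le A$, the instance cannot be a NO instance. Otherwise, set $\alpha=A/F(\mathcal Y)<1$. In case (a) we have $F(\mathcal Y)\le f(0,\mathcal Y)=rN$, so $\alpha\ge1-1/r$. ∎

**Remark.** The ratio $\rho$ is out of reach in general metric spaces, where centers come from a given set containing the input points. Following [12], take the instances (a) with elements as extra centers. Put a set at distance 1 from its own elements and 3 from the other elements, and let all remaining distances be 2. With budget $N$, a YES instance retains all $N$ points. A NO instance retains at most $J+u+(N-u)/4$ points, where $u\le(1-1/e+\xi)N$ and $J\le\xi N$. So ratios above $1-3/(4e)\approx0.724$ are NP-hard there.

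## 3. Approximation algorithm

### The idea of the algorithm

1. A linear program gives a fractional family of clusters.
2. The points are scanned in random order. Each point collects the remaining fractional clusters that contain it.
3. Each resulting group opens at most one center. This is either the center of one of its clusters or the collecting point, which can serve the whole group.

If the clusters through a point overlap heavily, they tend to fall into the same group, and few centers are wasted on covering that point twice. If they overlap little, collecting points serve it cheaply.

### Notation

Fix $\varepsilon\le1/10$ with $1/\varepsilon$ an integer, and put $\eta=\varepsilon^4$. Let $\mathcal Z\supseteq\mathcal Y$ be the set of centroids of all multisets of at most $1/\varepsilon$ input points.

For a set $S$ of centers, sort the input points by squared distance to $S$. Take the longest initial segment whose sum is at most $A$, and denote its length by $V(S)$. Assigning these points to their nearest centers gives the *clusters of $S$*. By (1), they satisfy the budget.

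For $\theta>0$, define
$$\gamma_\theta(y,c)=\max\{0,\,1-\theta\|y-c\|^2\},\qquad G_\theta(S)=\sum_{y\in\mathcal Y}\max_{c\in S}\gamma_\theta(y,c),$$
with $G_\theta(\emptyset)=0$. The function $G_\theta$ is monotone and submodular in $S$, and non-increasing in $\theta$.

### Algorithm $\mathcal A$

**Input:** $\mathcal Y$, $J$, $\alpha$.

**Step 1.** If $N\le J$, output singletons and stop. If $J<\varepsilon^{-6}$, enumerate all $S\subseteq\mathcal Z$ with $|S|\le J$, output the clusters of the best one and stop. Otherwise, perform Steps 2–5 for each $M=J,\dots,N$.

**Step 2.** Put $K=\lceil\eta M\rceil\le2\eta M$. Find numbers $0\le p_{cy}\le p_c$, for $c\in\mathcal Z$ and $y\in\mathcal Y$, such that
$$\sum_cp_c\le J+1/\eta,\qquad \sum_yp_{cy}\le Kp_c,\qquad \sum_cp_{cy}\le1,$$
$$\sum_{c,y}p_{cy}=M,\qquad\sum_{c,y}p_{cy}\|y-c\|^2\le A .$$
If there are none, skip this $M$.

For each $c$ with $p_c>0$, lay intervals of lengths $p_{cy}$ consecutively around a circle of length $p_c$. Their endpoints cut the circle into arcs. Each arc covered by some interval defines a *star* $\sigma=(c_\sigma,T_\sigma)$. Here $c_\sigma=c$, and $T_\sigma$ consists of the points whose intervals cover the arc. The *weight* $w_\sigma$ is the length of the arc.

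**Step 3.** Scan the points in uniformly random order. When a point $\ell$ is scanned, remove all remaining stars with $\ell\in T_\sigma$. They form the group $\Gamma_\ell$, of total weight $\mu_\ell\le1$.

**Step 4.** Independently for each $\ell$, choose one of the following outcomes:

- open $c_\sigma$, with probability $\frac34w_\sigma$ for each $\sigma\in\Gamma_\ell$;
- open $\ell$, with probability $\frac14\mu_\ell$;
- open nothing, with probability $1-\mu_\ell$.

Let $S$ be the set of opened centers.

**Step 5.** Put $\Theta=\{i\varepsilon M/A: i=1,\dots,1/\varepsilon\}$. For each $\theta\in\Theta$, build a set $S_\theta$, starting from the empty set. While $G_\theta(S_\theta)<M$ and some center of $\mathcal Z$ increases this value by more than $\eta M$, add such a center. Form the clusters of $S'=S\cup\bigcup_\theta S_\theta$ and keep the $J$ largest.

**Output:** the largest solution found.

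### Auxiliary statements

**Statement 2.** *Let $M_0=\max\{V(S):S\subseteq\mathcal Z,\ |S|\le J\}$. Then $M_0\ge(1-2\varepsilon)M^*$. If Step 2 is reached, then $M_0\ge J$ and the system is feasible for $M=M_0$.*

**Proof.** If $M^*\le1/\varepsilon$, the optimal centroids lie in $\mathcal Z$. Suppose $M^*>1/\varepsilon$. By (1), the mean $c$ of $1/\varepsilon$ independent uniform points of a cluster $\mathcal C$ satisfies $\mathbb E f(c,\mathcal C)=(1+\varepsilon)F(\mathcal C)$ [15]. So some $J$ centers of $\mathcal Z$ serve $M^*$ points at cost at most $(1+\varepsilon)A$. The cheapest $\lfloor M^*/(1+\varepsilon)\rfloor\ge(1-2\varepsilon)M^*$ of these points cost at most $A$.

Taking input points as centers gives $M_0\ge J$. For feasibility, let $p_{cy}$ indicate the assignment that attains $M_0$, and put $p_c=\lceil\sum_yp_{cy}/K\rceil$. ∎

From now on, fix $M=M_0$ and put $z_y=\sum_{\sigma:\,y\in T_\sigma}w_\sigma$. By construction,
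$$|T_\sigma|\le K,\quad z_y\le1,\quad\sum_yz_y=M,\quad\sum_\sigma w_\sigma\le J+1/\eta,\quad\sum_\sigma w_\sigma f(c_\sigma,T_\sigma)\le A.\tag{3}$$

Introduce
$$b=\tfrac12e^{-3/4}=0.23618\ldots,\qquad a=1-2b,\qquad L(u)=\max\{0,\,e^{-1-u}-b\}.$$
The function $L$ is convex and non-increasing, with $L(0)<0.132$. It vanishes for $u\ge\ln2-1/4$. Hence
$$\delta:=\int_0^\infty L(u)\,du=\frac1e-b-b\left(\ln2-\frac14\right),\qquad a+b-\delta=\rho.\tag{4}$$

**Lemma 1.** *Let $0<x\le z\le1$ and $x\le\mu\le1$. Put*
$$H(t)=\frac{1-(1-t)^{z/x}}z,\qquad R=(1-z)L(x/2)-L(\mu-x/2).$$
*Then $H$ is increasing and concave on $[0,1]$, and*

1. $H(3x/4)\ge a$;
2. $H(3x/4+\mu/4)\ge a+b+R$;
3. $H(\mu/4)\ge b+R$.

**Proof.** Concavity follows from $z/x\ge1$. With $P(t)=(1-t)^{1/x}$, we have
$$H(t)=\int_{P(t)}^1s^{z-1}\,ds\ \ge\ 1-P(t).$$

*Inequality 1* follows from $P(3x/4)\le e^{-3/4}$.

*Inequality 2.* Put $u=\mu-x/2$ and $P=P(3x/4+\mu/4)$. For $x<1$, the bounds $(1-x)^{1/x}\le e^{-1-x/2}$ and $4x(1-x)\le1$ give
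$$P=(1-x)^{1/x}\left(1-\frac{\mu-x}{4(1-x)}\right)^{1/x}\le e^{-1-x/2}\,e^{-(\mu-x)}=e^{-1-u}.$$
For $x=1$ we have $P=0$. In both cases, $P\le1/e$ and $1-P\ge a+b-L(u)$. Since $s^{z-1}\ge1+(1-z)\ln(1/s)$,
$$H(3x/4+\mu/4)\ge1-P+(1-z)\int_{1/e}^1\ln\frac1s\,ds=1-P+(1-z)\left(1-\frac2e\right).$$
It remains to note that $1-2/e>L(0)$.

*Inequality 3.* Put $\lambda=L(x/2)$ and
$$\Phi(s)=H(s/4)+L(s-x/2)-b-(1-z)\lambda .$$
We must show that $\Phi(\mu)\ge0$. First consider $\Phi(x)=H(x/4)-b+z\lambda$.

- If $x\ge2/3$, then $H(x/4)\ge1-(1-x/4)^{1/x}\ge1-(5/6)^{3/2}>0.239>b$.
- If $x<2/3$, then $\lambda\ge L(1/3)>0.027$ and $H(x/4)\ge(1-e^{-z/4})/z\ge1/4-z/32$. So $\Phi(x)\ge0.013-0.005z>0$.

Thus $\Phi(x)\ge0$.

If $H(\mu/4)\ge b+\lambda$, then $\Phi(\mu)\ge0$ directly. Otherwise, $H(s/4)<b+\lambda$ throughout $[x,\mu]$. Together with $\Phi(x)\ge0$, this forces $\lambda>0$, so $b+\lambda$ equals $g:=e^{-1-x/2}$.

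On $[x,\mu]$, the function $L(s-x/2)$ decreases at rate at most $g$, whereas
$$\frac{d}{ds}H(s/4)=\frac{1-zH(s/4)}{x(4-s)}\ge\frac{1-g}{x(4-x)}\ge g .$$
The last step holds because $1/g\ge2.7+1.35x\ge1+4x-x^2$ on $[0,1]$. Hence $\Phi(\mu)\ge\Phi(x)\ge0$. ∎

Consider the moment just before a point $\ell$ is scanned. Let $m_{y\ell}$ be the total weight of the remaining stars containing $y$. Let $x_{y\ell}$ be the total weight of those containing both $y$ and $\ell$. Thus $m_{\ell\ell}=\mu_\ell$. Put
$$D_{y\ell}=L(m_{y\ell}-x_{y\ell}/2)-L(m_{\ell\ell}-x_{y\ell}/2).$$

**Lemma 2.** *For every fixed order in Step 3 and every $\theta>0$,*
$$\mathbb E\,G_\theta(S)\ge a(M-\theta A)-\delta M+\Xi_\theta,\qquad\text{where}\quad\Xi_\theta=\sum_{\ell,y}x_{y\ell}\,\gamma_\theta(y,\ell)\,(b+D_{y\ell}).$$

**Proof.** Fix a point $y$ with $z=z_y>0$ and a set $B\subseteq\mathbb R^q$. Below, $\ell$ ranges over the points with $x_\ell:=x_{y\ell}>0$. Note that $\sum_\ell x_\ell=z$.

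Let $d_\ell\le x_\ell$ be the weight of the stars of $\Gamma_\ell$ that contain $y$ and have their center in $B$. Let $I_\ell$ be the indicator of $\ell\in B$. The group $\Gamma_\ell$ opens a center in $B$ with probability at least $t_\ell=\frac34d_\ell+\frac14I_\ell\mu_\ell$.

Write $H_\ell,R_\ell$ for the quantities of Lemma 1 at $(x_\ell,z,\mu_\ell)$. Independence and the AM–GM inequality with weights $x_\ell/z$ give
$$\Pr(S\cap B\ne\emptyset)\ge1-\prod_\ell(1-t_\ell)\ge\sum_\ell\frac{x_\ell}z\left(1-(1-t_\ell)^{z/x_\ell}\right)=\sum_\ell x_\ell H_\ell(t_\ell).$$
Interpolating between $d_\ell=0$ and $d_\ell=x_\ell$ by concavity, Lemma 1 yields
$$x_\ell H_\ell(t_\ell)\ge a\,d_\ell+I_\ell\,x_\ell(b+R_\ell).$$

Since $m_{y\ell}\ge x_\ell$ and $L$ is non-increasing,
$$R_\ell\ge D_{y\ell}-zL(m_{y\ell}-x_\ell/2).$$
The intervals $[m_{y\ell}-x_\ell,\,m_{y\ell}]$ tile $[0,z]$. By convexity of $L$, it follows that $\sum_\ell x_\ell L(m_{y\ell}-x_\ell/2)\le\delta$. Therefore
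$$\Pr(S\cap B\ne\emptyset)\ge a\sum_{\sigma:\,y\in T_\sigma,\ c_\sigma\in B}w_\sigma+\sum_{\ell\in B}x_{y\ell}(b+D_{y\ell})-\delta z_y .$$

Take $B=\{c:\gamma_\theta(y,c)>s\}$, integrate over $s\in[0,1]$, and sum over $y$. The first term on the right becomes $a\sum_\sigma w_\sigma\sum_{y\in T_\sigma}\gamma_\theta(y,c_\sigma)$, which is at least $a(M-\theta A)$ by (3). The other two become $\Xi_\theta$ and $-\delta M$. ∎

A point that receives poor spare centers has negative corrections $D_{y\ell}$. The next lemma shows that these cancel on average, because $y$ is as likely to be scanned next as $\ell$ is.

**Lemma 3.** *For each $\theta>0$, with probability at least $1-2\varepsilon^2$ over the order,*
$$\Xi_\theta\ge b(M-2\theta A)-\varepsilon M .$$

**Proof.** Let $\overline\gamma_\sigma$ be the average of $\gamma_\theta(y,y')$ over all ordered pairs $y,y'\in T_\sigma$. By (1) and (3),
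$$\Xi^0:=b\sum_\sigma w_\sigma|T_\sigma|\,\overline\gamma_\sigma\ \ge\ b\sum_\sigma w_\sigma\bigl(|T_\sigma|-2\theta F(T_\sigma)\bigr)\ \ge\ b(M-2\theta A).$$
Every star enters exactly one group. Hence $\Xi_\theta-\Xi^0=\sum_\ell X_\ell$, where
$$X_\ell=\sum_{\sigma\in\Gamma_\ell}w_\sigma\sum_{y\in T_\sigma}\bigl[\gamma_\theta(y,\ell)(b+D_{y\ell})-b\,\overline\gamma_\sigma\bigr].$$

Condition on an initial segment of the order. The next point is uniform among the unscanned points, and every remaining star consists of unscanned points. Summing $X_\ell$ over all possible next points gives
$$\sum_{\sigma\text{ remaining}}w_\sigma\sum_{y,\ell\in T_\sigma}\bigl[\,b(\gamma_\theta(y,\ell)-\overline\gamma_\sigma)+\gamma_\theta(y,\ell)D_{y\ell}\bigr],$$
with all $D_{y\ell}$ evaluated in the current state.

The first part vanishes by the definition of $\overline\gamma_\sigma$. The second vanishes because $\gamma_\theta(y,\ell)$ and $x_{y\ell}$ are symmetric in $y$ and $\ell$, so that $D_{y\ell}=-D_{\ell y}$. Thus the $X_\ell$, taken in scanning order, are martingale differences.

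Since $0\le b+D_{y\ell}\le1$, we have $|X_\ell|\le W_\ell:=\sum_{\sigma\in\Gamma_\ell}w_\sigma|T_\sigma|$. Also $W_\ell\le K$ and $\sum_\ell W_\ell=M$. So the variance of $\sum_\ell X_\ell$ is at most $KM\le2\varepsilon^4M^2$. Chebyshev's inequality completes the proof. ∎

The last lemma turns bounds in expectation into a feasible solution.

**Lemma 4.** *Let $S$ consist of at most one fixed center together with the results of independent trials. Suppose each trial opens at most one center of $\mathcal Z$, and the expected number of openings is at most $J+1/\eta$. Suppose also that, for some $\rho'\in[1/2,1]$,*
$$\mathbb E\,G_\theta(S)\ge\rho'M-\theta A\quad\text{for all }\theta\in\Theta .$$
*Then Step 5 retains at least $(\rho'-6\varepsilon)M$ points with probability at least $1-3\varepsilon$.*

**Proof.** *Concentration.* Fix $\theta\in\Theta$, and put $Z=G_\theta(S')$ and $T=\rho'M-\theta A\le M$. If $G_\theta(S_\theta)\ge M$, then $Z\ge T$ always.

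Otherwise, let $Z_i$ be the value obtained when trial $i$ is ignored. The stopping rule in Step 5 and submodularity give $0\le Z-Z_i\le\eta M$. Each point loses value for at most one $i$, so $\sum_i(Z-Z_i)\le Z$. The Efron–Stein inequality [17] gives
$$\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2\le\eta M\,\mathbb EZ .$$
Put $g=\mathbb EZ-T+\varepsilon M\ge\varepsilon M$. Then $\mathbb EZ\le g+M\le2g/\varepsilon$, and so
$$\Pr(Z<T-\varepsilon M)\le\eta M\,\mathbb EZ/g^2\le2\varepsilon^2 .$$
With probability at least $1-2\varepsilon$, none of these events occurs for $\theta\in\Theta$.

*The budget.* In that case,
$$\theta A+G_\theta(S')\ge(\rho'-2\varepsilon)M\quad\text{for all }\theta>0.\tag{5}$$
Indeed, (5) is trivial if $\theta A\ge M$. For smaller $\theta$, round it up to the nearest element of $\Theta$.

Let $V=V(S')$, and let $d_1\le\dots\le d_N$ be the squared distances to $S'$. If $V<N$, then $d_1+\dots+d_{V+1}>A$. For $\theta=1/d_{V+1}$ this gives
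$$G_\theta(S')=\sum_{i\le V+1}(1-\theta d_i)<V+1-\theta A .$$
By (5) and $M\ge J\ge1/\varepsilon$, we obtain $V\ge(\rho'-3\varepsilon)M$. This also holds if $V=N$.

*The number of clusters.* Each $S_\theta$ has at most $1/\eta$ centers, so their union has at most $\varepsilon^{-5}\le\varepsilon J$. Also $1/\eta+1\le\varepsilon J$. The number of openings has variance at most $2J$. It therefore exceeds its mean by more than $\varepsilon J$ with probability at most $2/(\varepsilon^2J)\le\varepsilon$.

Outside this event, $|S'|\le(1+3\varepsilon)J$. The $J$ largest clusters then contain at least $V/(1+3\varepsilon)\ge(\rho'-6\varepsilon)M$ points. ∎

### The accuracy bounds

**Theorem 2.** *For fixed $\varepsilon$, Algorithm $\mathcal A$ runs in polynomial time and always returns a feasible solution of Problem 1. With probability at least $1/2$, this solution contains at least $(\rho-9\varepsilon)M^*$ points.*

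**Proof.** Feasibility holds by construction. If the algorithm stops at Step 1, the bound is trivial or follows from Statement 2. Otherwise, consider the iteration $M=M_0$.

With probability at least $1-2\varepsilon$, the order satisfies Lemma 3 for all $\theta\in\Theta$. Fix such an order. By Lemma 2, (4) and $a+2b=1$,
$$\mathbb E\,G_\theta(S)\ge(a+b-\delta-\varepsilon)M-(a+2b)\theta A=(\rho-\varepsilon)M-\theta A .$$
The expected number of openings is $\sum_\ell\mu_\ell\le J+1/\eta$. So Lemma 4 applies with $\rho'=\rho-\varepsilon$. With total probability at least $1-5\varepsilon\ge1/2$, the output has at least
$$(\rho-7\varepsilon)(1-2\varepsilon)M^*\ge(\rho-9\varepsilon)M^*$$
points.

For the **time complexity**, note that $|\mathcal Z|=N^{O(1/\varepsilon)}$. Step 1 examines $N^{O(\varepsilon^{-7})}$ sets. Step 2 solves a linear system of inequalities of polynomial size and produces at most $(N+1)|\mathcal Z|$ stars. Steps 3–5 are polynomial in these quantities, and Steps 2–5 are repeated at most $N$ times. ∎

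A sufficiently small $\varepsilon$ gives the ratio $0.736$. Independent repetitions make the failure probability exponentially small.

**Theorem 3.** *For every fixed $\varepsilon>0$, Problem 1 has a randomized polynomial-time algorithm with ratio $1-(1-\alpha)/e-\varepsilon$.*

**Proof.** Replace Steps 3 and 4 by the following. Open each $c_\sigma$ independently with probability $w_\sigma$, and always open $c_0=\overline y(\mathcal Y)$.

Fix $y$ and $B$, and let $d\le1$ be the weight of the stars that contain $y$ and have their center in $B$. Then $S$ meets $B$ with probability at least $1-e^{-d}\ge(1-1/e)d$, and with certainty if $c_0\in B$. So
$$\Pr(S\cap B\neq\emptyset)\ge(1-1/e)\,d+\mathbf 1[c_0\in B]/e .$$
Integrating as in Lemma 2,
$$\mathbb E\,G_\theta(S)\ge(1-1/e)(M-\theta A)+G_\theta(\{c_0\})/e .$$
Moreover,
$$G_\theta(\{c_0\})\ge\alpha\,G_\theta(\{c_0\})\ge\alpha\bigl(N-\theta F(\mathcal Y)\bigr)\ge\alpha M-\theta A .$$
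Apply Lemma 4 with $\rho'=1-(1-\alpha)/e$, use Statement 2, and rescale $\varepsilon$. ∎

## Conclusion, open problems

For any number of clusters and in any dimension, a $0.736$ fraction of the optimal number of points can be retained in randomized polynomial time, with no violation of the budget. For instances with $\alpha\ge1-1/r$, Theorems 1a and 3 show that the best ratio is $1-(1+o(1))/(er)$ as $r\to\infty$, unless NP ⊆ BPP.

We have not determined the exact threshold for unrestricted $\alpha$. The following questions remain open.

1. Can the ratio $1-1/(2e)-\varepsilon$ be attained, matching the conditional bound of Theorem 1b?
2. Can a ratio above $1-1/e$ be obtained for all $\alpha$ in time close to the nearly quadratic time of [1]?
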